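# Sharp Convergence Rates for the Adjoint Schrödinger Bridge Sampler on Heavy-Tailed Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adjoint Schrödinger Bridge Sampler (ASBS) of Liu et al. (2025) learns a diffusion that carries a prior to a Boltzmann distribution. Its convergence theorem gives no rate, and the known geometric rates for the underlying proportional fitting iteration require light tails. We determine when ASBS converges geometrically for a class of smooth, possibly multimodal targets with tails $e^{-\Theta(|y|^\alpha)}$, $0<\alpha<2$. For a strongly log-concave prior with tails $e^{-\Theta(|x|^q)}$, $q\ge2$, this happens **if and only if $1/\alpha+1/q\le2$**. The threshold for a Gaussian prior is therefore $\alpha=2/3$, where the target has no exponential moment and no Poincaré inequality. At the threshold and for heavier tails, accuracy $\delta$ at noise level $\varepsilon$ takes $\Theta(\varepsilon^{-1}\log^{1/\alpha+1/q-1}(1/\delta))$ stages. The upper bounds rest on a spatially decaying Hessian estimate for the iterates. The lower bounds rest on a limit to how fast ASBS can move mass outward.

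## 1 Introduction

Diffusion samplers draw from a Boltzmann distribution $\nu\propto e^{-E}$ on $\mathbb R^d$ by learning the control in

$$dX_t=\sigma_tu_t(X_t)\,dt+\sigma_t\,dW_t,\qquad X_0\sim\mu,\qquad t\in[0,1],\tag{1}$$

so that $X_1\sim\nu$. The control $u^\star$ that does this with least kinetic energy is the Schrödinger bridge (SB). ASBS approaches it by alternating two regressions, Adjoint Matching and Corrector Matching. The main theorem of Liu et al. (2025, Theorem 3.2) states that $u^{(k)}\to u^\star$ when each stage is solved. Its proof identifies the stages with Iterative Proportional Fitting (IPF), also called Sinkhorn's algorithm.

Each stage trains two networks, so the number of stages matters. The closest available rates are those of Chiarini et al. (2024). They prove geometric convergence of IPF under Talagrand-type inequalities, including for targets $\exp(-\sum_i|y_i|^\alpha)$ with $1<\alpha<2$. When $\alpha<1$, even the Poincaré inequality fails, and Langevin dynamics is no longer geometrically ergodic (Roberts and Tweedie, 1996). We show that ASBS remains geometric well into this range, and we find where it stops.

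**Table 1.** Guarantees for the ASBS/IPF iterates. The last two rows are for a Gaussian prior.

| Result | Target | Error after $k$ stages |
|---|---|---|
| Liu et al. (2025) | not specified | tends to $0$ |
| Léger (2021) | finite SB cost | $O(1/k)$ for the marginal |
| Chiarini et al. (2024) | Talagrand-type inequality | geometric |
| **This paper** | $2/3\le\alpha<2$ | $O(e^{-c\varepsilon k})$ |
| **This paper** | $0<\alpha\le2/3$ | $\exp(-\Theta((\varepsilon k)^{2\alpha/(2-\alpha)}))$ |

Our contributions are as follows.

- We prove rates for both the drift and the samples, with constants independent of the noise level. The upper and lower bounds match whenever $1/\alpha+1/q\ge2$ (Theorem 3.1).
- We give a necessary condition for geometric convergence that needs no smoothness of the target (Theorem 3.2).
- We prove a Caffarelli-type bound for the IPF potentials that decays in space (Theorem 4.1).

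## 2 Preliminary

**Notation.** Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mu(f)=\int f\,d\mu$. The schedule $\sigma_t$ is continuous and positive, and the noise level is $\varepsilon=\int_0^1\sigma_t^2dt$. Fix any $\varepsilon_0>0$ and let $\varepsilon\in(0,\varepsilon_0]$. Positive constants $c,C$ may change from line to line. They depend only on $\mu,\nu,\varepsilon_0$, and never on $k$ or $\varepsilon$.

**Prior and target.** Write $\mu=e^{-U}dx$ and $\nu=e^{-E}dy$, absorbing the normalizing constants. We use two assumptions.

**(P$_q$)** $q\ge2$, $U\in C^2$, and for some $a>0$,
$$\nabla^2U(x)\succeq a\langle x\rangle^{q-2}I,\qquad U(x)\le C\langle x\rangle^q .$$

**(E$_\alpha$)** $0<\alpha<2$, $E\in C^2$, and for some $\kappa>0$,
$$y\cdot\nabla E(y)\ge c|y|^\alpha-C,\qquad|\nabla E(y)|\le C\langle y\rangle^{\alpha-1},\qquad\nabla^2E(y)\preceq\kappa\langle y\rangle^{\alpha-2}I .$$

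Every nondegenerate Gaussian satisfies (P$_2$). Apart from smoothness, (E$_\alpha$) places no restriction on $E$ in a bounded region.

**ASBS with exact stages.** Start from the corrector $h^{(0)}=0$ and write $h^{(k)}=\nabla\log\bar h^{(k)}$. Stage $k\ge1$ has two steps.

1. Adjoint Matching returns the control $u^{(k)}$ minimizing $\mathbb E[\frac12\int_0^1|u_t|^2dt+(E+\log\bar h^{(k-1)})(X_1)]$ under (1).
2. Corrector Matching returns $h^{(k)}(y)=\mathbb E[(X_0-X_1)/\varepsilon\mid X_1=y]$ under $u^{(k)}$.

This is the sequence analyzed by Liu et al. (2025, Section 4), who identify the critical point of Adjoint Matching with the minimizer in step 1.

Put $g_k(y)=|y|^2/2+\varepsilon\log\bar h^{(k-1)}(y)$. Given $X_0$, the path law $p^{(k)}$ of $u^{(k)}$ is the uncontrolled law tilted by the exponential of minus the terminal cost. So $(X_0,X_1)$ has law

$$\pi_k(dx,dy)=e^{(x\cdot y-f_k(x)-g_k(y))/\varepsilon}\mu(dx)\nu(dy),$$

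where $g_1(y)=|y|^2/2$ and

$$f_k(x)=\varepsilon\log\!\int e^{(x\cdot y-g_k(y))/\varepsilon}\nu(dy),\qquad g_{k+1}(y)=\varepsilon\log\!\int e^{(x\cdot y-f_k(x))/\varepsilon}\mu(dx).\tag{2}$$

The second formula is step 2, which says that $\nabla g_{k+1}(y)=\mathbb E_{\pi_k}[X_0\mid X_1=y]$. The sampler's output law is $\nu_k=e^{(g_{k+1}-g_k)/\varepsilon}\nu$.

**Errors.** Let $p^\star$ be the SB and $\pi^\star$ its endpoint law. We measure the sampling error and the drift error by

$$S_k=D_{\rm KL}(\nu\|\nu_k),\qquad D_k=D_{\rm KL}(p^\star\|p^{(k)})=\tfrac12\mathbb E_{p^\star}\!\int_0^1|u^{(k)}_t-u^\star_t|^2(X_t)\,dt .$$

The last equality is Girsanov's formula. Both path laws have the same bridges, so $D_k=D_{\rm KL}(\pi^\star\|\pi_k)$. For constant $\sigma$, the quantity $\varepsilon D_k$ is half the mean squared error of the drift $\sigma u^{(k)}$.

## 3 Convergence Rates of ASBS

Proofs are collected in Appendix B.

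### 3.1 A Threshold for Geometric Convergence

Define
$$\gamma=\frac1\alpha+\frac1q-1,\qquad\beta=\frac1{\max(1,\gamma)} .$$

> **Theorem 3.1 (Sharp convergence of ASBS).** Assume (P$_q$) and (E$_\alpha$). For all $\varepsilon\in(0,\varepsilon_0]$ and all integers $k\ge1/\varepsilon$,
> $$\max(\varepsilon D_k,S_k)\le C\exp\big(-c(\varepsilon k)^\beta\big).\tag{3}$$
> If $\gamma>0$, then also
> $$\min(\varepsilon D_k,S_k)\ge\exp\big(-C(\varepsilon k)^{1/\gamma}\big).\tag{4}$$
> In particular, ASBS converges geometrically if and only if $1/\alpha+1/q\le2$.
>
> If $\gamma\ge1$ and $0<\delta\le c$, the least $k$ with $S_k\le\delta$ lies between $c\,\varepsilon^{-1}\log^\gamma(1/\delta)$ and $C\varepsilon^{-1}\log^\gamma(1/\delta)$.

Since $\varepsilon_0$ is arbitrary, no amount of noise moves the threshold. The choice of prior does move it.

### 3.2 A Speed Limit for General Targets

The obstruction behind (4) does not depend on (E$_\alpha$).

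> **Theorem 3.2 (Speed limit).** Assume (P$_q$). Let $\nu$ be any probability measure with a bounded density and a finite second moment. If $\varepsilon k\ge1$ and $L\ge\log(3\varepsilon k)$, then
> $$\nu_k\big(|y|>C\varepsilon k\,L^{1-1/q}\big)\le e^{-L}.\tag{5}$$
> Consequently, if $\nu_k\to\nu$ geometrically in total variation for one value of $\varepsilon$, then $\int\exp(\lambda|y|^{q/(2q-1)})\,d\nu<\infty$ for some $\lambda>0$.

**Where $\gamma$ comes from.** Informally, the target puts mass $e^{-L}$ beyond radius $L^{1/\alpha}$. By (5), the sampler can match this only once $\varepsilon kL^{1-1/q}\gtrsim L^{1/\alpha}$, that is, once $\varepsilon k\gtrsim L^\gamma$. Theorem 3.1 shows that for $\gamma\ge1$ this travel time determines the rate.

## 4 Theoretical Analysis

Two results lead to the upper bound (3). The first concerns the conditional covariance ${\rm Cov}_{\pi_k}(X_0\mid X_1=y)=\varepsilon\nabla^2g_{k+1}(y)$.

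> **Theorem 4.1 (Decaying Hessian bound).** Assume (P$_q$) and (E$_\alpha$) with $\alpha\le1$. For all $k\ge1$ and $y\in\mathbb R^d$,
> $$0\preceq\nabla^2g_{k+1}(y)\preceq C\Big(\langle y\rangle^{\alpha/q-1}+\frac{\langle y\rangle^{2\alpha/q-\alpha}}{\varepsilon k}\Big)I .$$

Thus a long move of $X_1$ in the tail changes the conditional law of $X_0$ only slightly. This compensates for the missing Poincaré inequality.

The proof alternates the Brascamp–Lieb and Cramér–Rao inequalities, as Chewi and Pooladian (2023) do for constant bounds. A nonconstant bound is averaged over a two-step Markov chain at each stage. We place the weight on the prior side. There, the variance of the chain's step is controlled by the same Hessian that we are bounding, and this closes the induction.

The second result compares the remaining error with the progress of one stage.

> **Theorem 4.2 (Progress per stage).** Assume (P$_q$) and (E$_\alpha$). If $\varepsilon k\ge1$, then
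> $$\varepsilon D_k\le C(\varepsilon k)^{1-\beta}S_k+Ce^{-c(\varepsilon k)^\beta}.$$

Each stage lowers $D_k$ by at least $S_k$. Theorem 4.2 therefore gives a recursion, and solving it yields (3).

## 5 Related Works

**Adjoint-based samplers.** ASBS and its identification with IPF are due to Liu et al. (2025). Guo et al. (2026) develop a version for discrete spaces. By (2), our results are also statements about Sinkhorn's algorithm with quadratic cost.

**Rates for IPF.** Léger (2021) and Ghosal and Nutz (2022) prove polynomial rates. Geometric rates on unbounded spaces are known for weakly log-concave marginals (Conforti et al., 2023), under light-tail conditions (Eckstein, 2023), and through Lyapunov or log-Sobolev conditions (see Del Moral and Jasra, 2026). Chizat et al. (2024) identify $1-\Theta(\varepsilon)$ as the optimal order of contraction.

The closest work is Chiarini et al. (2024), who attain that order on unbounded spaces. Their gluing argument is Step 1 in our proof of Theorem 4.2. We know of no earlier geometric rate for a Gaussian prior and a target without exponential moments, and no earlier statement of the threshold or of the matching subgeometric rates.

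**Hessian bounds.** Besides Chewi and Pooladian (2023), Gozlan and Sylvestre (2025) derive global moduli of smoothness through entropic regularization. Carlier et al. (2024) bound Lipschitz constants of Brenier maps between heavy-tailed densities. Our weight, a function of the gradient variable, is in the spirit of Pogorelov's estimates for the Monge–Ampère equation.

**Heavy-tailed sampling.** We borrow three ideas from this literature. We lighten the tails by a radial change of variables (Johnson and Geyer, 2012). We allow an additive remainder, as in weak Poincaré inequalities (Röckner and Wang, 2001). We obtain lower bounds by comparing the tails of the iterates with those of the target, as in He et al. (2024).

## 6 Examples

**Multimodal targets.** The energies $\langle y\rangle^\alpha+b(y)$ with $b\in C^2_c$ satisfy (E$_\alpha$). The assumption is preserved by invertible affine maps. It is also preserved by finite mixtures: with posterior weights $\omega_i(y)$, one has $\nabla E=\sum\omega_i\nabla E_i$ and $\nabla^2E\preceq\sum\omega_i\nabla^2E_i$. For such a target with $\alpha=1/2$, a Gaussian prior needs $\Theta(\varepsilon^{-1}\log^{3/2}(1/\delta))$ stages.

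**Choice of prior.** For $\alpha=3/5$, no nondegenerate Gaussian prior gives geometric convergence at any noise level. The prior $\mu\propto e^{-\langle x\rangle^3}$ gives it at every noise level.

**Student targets.** For a Student law with $m>2$ degrees of freedom and a Gaussian prior, take $L=C\log(3\varepsilon k)$ in (5). The total variation error is then at least $c(\varepsilon k)^{-m}\log^{-m/2}(3\varepsilon k)$ for $\varepsilon k\ge1$.

## 7 Conclusion and Limitation

Under (P$_q$) and (E$_\alpha$), the exponent $1/\alpha+1/q-1$ decides whether ASBS converges geometrically, and it gives the order of the stage count when convergence is slower.

Like the original theorem, our results concern exact stages. They do not address whether the inner optimization reaches the optimal control. The constants depend on the dimension and on the energy barriers. The lower bounds use the prescribed initialization $h^{(0)}=0$, and for $\gamma<1$ we do not claim a matching lower bound.

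## A Additional Preliminary

**Cited results.** We use four published facts.

**(F1)** *Static form of the SB* (Léonard, 2014). Suppose $\mu,\nu$ have bounded densities and finite second moments. Then $p^\star$ exists and has the bridges of the uncontrolled process. Its endpoint law $\pi^\star$ minimizes
$$J(\pi)=D_{\rm KL}(\pi\|\mu\otimes\nu)-\varepsilon^{-1}\!\int x\cdot y\,d\pi$$
over couplings of $\mu$ and $\nu$.

**(F2)** *Brascamp and Lieb (1976).* If $X$ has density proportional to $e^{-V/\varepsilon}$, with $V\in C^2$ and $\nabla^2V\succ0$, then ${\rm Cov}(X)\preceq\varepsilon\,\mathbb E[(\nabla^2V(X))^{-1}]$.

**(F3)** *Bakry et al. (2008, Corollary 1.6).* A probability measure $e^{-V}dz$ with $V\in C^2$ and $z\cdot\nabla V(z)\ge c|z|$ for large $|z|$ satisfies a Poincaré inequality.

**(F4)** *Y. Liu (2020, Theorem 1.1).* If $\rho=e^{-V}dz$, with $V\in C^1$, has Poincaré constant $C_P$, then $\mathcal W_2^2(\rho',\rho)\le2C_P\,\chi^2(\rho'\|\rho)$ for every probability measure $\rho'\ll\rho$.

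**Tails.** Integrating the assumptions along rays gives $U\ge c|x|^q-C$ and $c|y|^\alpha-C\le E\le C\langle y\rangle^\alpha$. By convexity, $|\nabla U|\le C\langle x\rangle^{q-1}$. For $T\ge0$ it follows that

$$\mu(|x|>T)\le Ce^{-cT^q},\qquad\int_{\langle y\rangle>T}\langle y\rangle^2d\nu\le Ce^{-cT^\alpha},\qquad\nu(|y|>T)\ge e^{-C(1+T^\alpha)}.\tag{6}$$

**Conditional laws.** Write $\pi_k=\mu(dx)K_k(x,dy)=\nu_k(dy)\bar K_k(y,dx)$ and set
$$\Phi_k=f_k+\varepsilon U .$$
The density of $K_k(x,\cdot)$ is proportional to $e^{(x\cdot y-g_k(y)-\varepsilon E(y))/\varepsilon}$. Its mean is $\nabla f_k(x)$ and its covariance is $\varepsilon\nabla^2f_k(x)$. The density of $\bar K_k(y,\cdot)$ is proportional to $e^{(x\cdot y-\Phi_k(x))/\varepsilon}$. Its mean is $\nabla g_{k+1}(y)$ and its covariance is $\varepsilon\nabla^2g_{k+1}(y)$.

These formulas hold because the functions in (2) are log-Laplace transforms. Lemma B.2 shows that they are finite everywhere, so they are smooth and convex.

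## B Proofs

### B.1 Preliminary Lemmas

**Lemma B.1 (Score identities).** Let $Y$ have a finite second moment and a density proportional to $e^{-V/\varepsilon}$. Suppose that $V\in C^2$, $\nabla^2V\preceq MI$, and $\nabla V$ grows at most linearly. Then $Z=\nabla V(Y)$ satisfies
$$\mathbb EZ=0,\qquad\mathbb EZZ^\top=\varepsilon\,\mathbb E\nabla^2V(Y),\qquad\mathbb Ee^{z\cdot Z/\varepsilon}\le e^{M|z|^2/(2\varepsilon)} .$$
If $\mathbb E\nabla^2V(Y)\preceq sI$, then ${\rm Cov}(Y)\succeq(\varepsilon/s)I$ (the Cramér–Rao inequality).

*Proof.* Integrate by parts against smooth cutoffs increasing to $1$. This gives the two identities and $\mathbb EZY^\top=\varepsilon I$. The Hessian term passes to the limit by monotone convergence, since $MI-\nabla^2V\succeq0$. For a unit vector $v$, Cauchy–Schwarz then gives $\varepsilon^2\le\varepsilon s\,{\rm Var}(v\cdot Y)$.

For the exponential bound, use $z\cdot Z\le V(Y)-V(Y-z)+M|z|^2/2$ and $\mathbb Ee^{(V(Y)-V(Y-z))/\varepsilon}=1$. ∎

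**Lemma B.2 (Growth and monotonicity).** Under the assumptions of Theorem 3.2, all $f_k,g_k$ are finite, and:

- (a) $f_k(x)\le|x|^2/2+C\varepsilon k\,(\langle x\rangle^q+\log(2+\varepsilon k))$;
- (b) $f_k(x)\ge-C\langle x\rangle$;
- (c) $S_{k+1}\le S_k\le D_k-D_{k+1}$, and $\varepsilon D_1\le C$.

Parts (b) and (c) are standard; compare Ghosal and Nutz (2022).

*Proof.* (a) Choose $B>0$ with $U\le B\langle x\rangle^q$. We show inductively that
$$f_k(x)\le F_k(x):=|x|^2/2+(B+1)\varepsilon(k-1)\langle x\rangle^q+b_k,$$
where $b_1=0$ and $b_{k+1}=b_k+C\varepsilon\log(2+\varepsilon k)$. The case $k=1$ follows from $x\cdot y-|y|^2/2\le|x|^2/2$.

Assume the bound for $k$. Then $f_k$ is finite and convex, so it has an affine minorant and $g_{k+1}$ is finite. Put $\Psi=F_k+\varepsilon B\langle\cdot\rangle^q\ge\Phi_k$ and fix $x$. On the unit ball around $x$ we have $\nabla^2\Psi\preceq MI$, where $M=C(1+\varepsilon k)\langle x\rangle^{q-2}\ge\varepsilon$. Restrict the integral defining $g_{k+1}$ to the ball of radius $\rho=\sqrt{\varepsilon/M}$ around $x$. This gives
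$$e^{g_{k+1}(y)/\varepsilon}\ge e^{(x\cdot y-\Psi(x))/\varepsilon-1/2}\rho^d\,G\Big(\frac{\rho(y-\nabla\Psi(x))}\varepsilon\Big),\qquad G(\xi):=\int_{|z|\le1}e^{z\cdot\xi}dz\ge ce^{|\xi|/2}.$$
Since $\nu$ has a bounded density and $1/G$ is integrable,
$$e^{f_{k+1}(x)/\varepsilon}\le Ce^{\Psi(x)/\varepsilon}\rho^{-d}(\varepsilon/\rho)^d=CM^de^{\Psi(x)/\varepsilon}.$$
Finally, $\log(CM^d)\le\langle x\rangle^q+C\log(2+\varepsilon k)$, which closes the induction.

(b) By (a), $f_k\in L^1(\mu)$. By (F2), $0\preceq\nabla^2g_{k+1}\preceq I/(\varepsilon a)$, so every $g_k$ is in $L^1(\nu)$. Let $\pi_k'=\nu(dy)\bar K_k(y,dx)$. Its first marginal is $\mu_k=e^{(f_{k+1}-f_k)/\varepsilon}\mu$. Hence
$$\nu(g_k-g_{k+1})=\varepsilon S_k\ge0,\qquad\mu(f_k-f_{k+1})=\varepsilon D_{\rm KL}(\mu\|\mu_k)\ge0.\tag{7}$$
Jensen's inequality gives $f_k(x)\ge x\cdot\int y\,d\nu-\nu(g_k)$, and $\nu(g_k)\le\nu(g_1)$ by (7).

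(c) Every coupling $\pi$ of $\mu$ and $\nu$ satisfies
$$D_{\rm KL}(\pi\|\pi_k)=J(\pi)+\varepsilon^{-1}(\mu(f_k)+\nu(g_k)).$$
With (7), this gives $D_k-D_{k+1}\ge S_k$. With (F1), it gives
$$D_k\le D_{\rm KL}(\pi\|\pi_k)\quad\text{for every coupling $\pi$ of $\mu$ and $\nu$.}\tag{8}$$
Taking $\pi=\mu\otimes\nu$ yields $\varepsilon D_1\le C$. Lastly, by data processing,
$$S_{k+1}\le D_{\rm KL}(\pi_k'\|\pi_{k+1})=D_{\rm KL}(\mu_k\|\mu)\le D_{\rm KL}(\pi'_k\|\pi_k)=S_k.\qquad∎$$

**Lemma B.3 (Uniform bounds).** Assume (P$_q$) and (E$_\alpha$), and let $\Lambda=\max(1,\sqrt{\kappa/a})$. For all $k\ge1$:

- (a) $\nu_k\le C\nu$.
- (b) $\nabla^2g_k\preceq\Lambda I$ and $\nabla^2\Phi_k\succeq(\Lambda+\varepsilon\kappa)^{-1}I+\varepsilon\nabla^2U\succeq I/\Lambda$.
- (c) Let $X\sim\bar K_k(y,\cdot)$ and $Y\sim K_k(x,\cdot)$. Each of $X-\nabla g_{k+1}(y)$ and $\nabla g_k(Y)+\varepsilon\nabla E(Y)-x$ exceeds $r$ in norm with probability at most $Ce^{-cr^2/\varepsilon}$.

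*Proof.* (a) Let $N_\varepsilon$ be the density of $\mathcal N(0,\varepsilon I)$. By (2),
$$\frac{d\nu_1}{d\nu}(y)=\int N_\varepsilon(y-x)\frac{e^{-U(x)}}{(N_\varepsilon*\nu)(x)}\,dx .$$
The denominator is at least $c\inf_{|z-x|\le1}e^{-E(z)}\ge ce^{-C\langle x\rangle^\alpha}$. Since $\alpha<q$, the fraction is bounded by a constant $H$. Thus $g_2\le g_1+\varepsilon\log H$. The map $g_k\mapsto g_{k+1}$ preserves order and commutes with adding constants. So $g_{k+1}\le g_k+\varepsilon\log H$ for all $k$.

(b) We have $\nabla^2g_1=I$. If $\nabla^2g_k\preceq\Lambda I$, Lemma B.1 applied to $K_k(x,\cdot)$ gives $\nabla^2f_k\succeq(\Lambda+\varepsilon\kappa)^{-1}I$. Also
$$\Lambda^{-1}-(\Lambda+\varepsilon\kappa)^{-1}\le\varepsilon\kappa/\Lambda^2\le\varepsilon a .$$
Hence $\nabla^2\Phi_k\succeq I/\Lambda$, and (F2) gives $\nabla^2g_{k+1}\preceq\Lambda I$.

(c) With $g=g_{k+1}$,
$$\mathbb Ee^{z\cdot(X-\nabla g(y))/\varepsilon}=e^{(g(y+z)-g(y)-z\cdot\nabla g(y))/\varepsilon}\le e^{\Lambda|z|^2/(2\varepsilon)} .$$
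Lemma B.1 gives the same bound for the second vector, with $\Lambda+\varepsilon_0\kappa$ in place of $\Lambda$. Apply Chernoff's bound to each coordinate. ∎

**Lemma B.4 (Gradient growth).** Assume (P$_q$) and (E$_\alpha$) with $\alpha\le1$. Then
$$|\nabla\Phi_k(x)|\le C\langle x\rangle^{q/\alpha},\qquad\langle\nabla g_{k+1}(y)\rangle\ge c\langle y\rangle^{\alpha/q}.$$

*Proof.* Let $\lambda$ be the uniform law on the unit ball around $x$. Convexity gives $z\cdot\nabla f_k(x+z)\ge z\cdot\nabla f_k(x)$. So $|\nabla f_k(x+z)|\ge|\nabla f_k(x)|/2$ for $z$ in a cone of fixed aperture, and
$$|\nabla f_k(x)|\le C\!\int|\nabla f_k|\,d\lambda\le C\!\int|y|\,d(\lambda K_k).$$
Since $\lambda\le e^{C\langle x\rangle^q}\mu$, Lemma B.3(a) gives $\lambda K_k\le e^{C\langle x\rangle^q}\nu$. By (6), the last integral is at most $T+Ce^{C\langle x\rangle^q-cT^\alpha}$ for every $T>0$. Take $T$ to be a large multiple of $\langle x\rangle^{q/\alpha}$. Together with $|\nabla U|\le C\langle x\rangle^{q-1}$, this proves the first claim.

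For $X\sim\bar K_k(y,\cdot)$, integration by parts gives $y=\mathbb E\nabla\Phi_k(X)$. By Lemma B.3(c),
$$|y|\le C\,\mathbb E\langle X\rangle^{q/\alpha}\le C\langle\nabla g_{k+1}(y)\rangle^{q/\alpha}.\qquad∎$$

### B.2 Proofs of the Main Results

**Proof of Theorem 4.1.** For $r>0$ define
$$w_k(r)=r^{1-q/\alpha}+\frac1{1+\varepsilon kr^{q-2}},\qquad W_k(x)=w_k(\langle x\rangle).$$
The function $w_k$ is nonincreasing. It satisfies $r|w_k'|+r^2|w_k''|\le Cw_k$ and the doubling property $w_k(r/2)\le Cw_k(r)$. Moreover,
$$\langle x\rangle^{1-q/\alpha}\le W_k(x)\le2,\qquad\frac1{W_{k+1}(x)}\le\frac1{W_k(x)}+\varepsilon\langle x\rangle^{q-2}.\tag{9}$$
The last inequality holds because $z\mapsto z/(1+bz)$ is $1$-Lipschitz on $[0,\infty)$ when $b\ge0$.

We claim that for a large constant $A\ge1$ and all $k\ge1$,
$$\nabla^2\Phi_k(x)\succeq\frac I{AW_k(x)}\qquad\text{for all }x.\tag{10}$$
**In Steps 1–4, the constants $c,C$ do not depend on $A$.** Since $1/W_1\le1+\varepsilon\langle x\rangle^{q-2}$, Lemma B.3(b) gives (10) for $k=1$ when $A\ge\max(\Lambda+\varepsilon_0\kappa,1/a)$.

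Assume (10) for $k$, and write $m(y)=\nabla g_{k+1}(y)$. By (F2),
$$\nabla^2g_{k+1}(y)\preceq A\Big(\int W_k\,d\bar K_k(y,\cdot)\Big)I.\tag{11}$$

*Step 1: a lower bound on $\langle y\rangle$.* Let $X\sim\bar K_k(y,\cdot)$ and $m=m(y)$. Integration by parts gives $\mathbb E[X\cdot(\nabla\Phi_k(X)-y)]=\varepsilon d$. Convexity gives $X\cdot\nabla\Phi_k(X)\ge\Phi_k(X)-\Phi_k(0)$. By Jensen's inequality, Taylor's formula, (10) and Lemma B.4,
$$y\cdot m+\varepsilon d\ge\Phi_k(m)-\Phi_k(0)\ge-C|m|+|m|^2\!\int_{1/2}^1\frac{(1-\theta)\,d\theta}{AW_k(\theta m)}\ge-C|m|+\frac{c|m|^2}{AW_k(m)} .$$
If $|m|\ge1$, dividing by $|m|$ yields
$$\langle y\rangle\ge\frac{c\,\langle m(y)\rangle}{A\,W_k(m(y))}.\tag{12}$$
If $|m|<1$, then $\langle m\rangle/(AW_k(m))\le C$ by (9), so (12) holds after decreasing $c$.

*Step 2: the two-step chain.* Fix $x$ and put
$$n=\langle x\rangle,\qquad W=W_k(x),\qquad R=n/W\le n^{q/\alpha}.$$
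Suppose that $n\ge r_0:=6\varepsilon_0\sup|\nabla E|$, which is finite because $\alpha\le1$. Draw $Y\sim K_{k+1}(x,\cdot)$ and then $X'\sim\bar K_k(Y,\cdot)$. Decompose the step as
$$\Delta:=X'-x=\xi+Z-\varepsilon\nabla E(Y),\qquad\xi=X'-m(Y),\qquad Z=m(Y)+\varepsilon\nabla E(Y)-x .$$
Let $\mathcal B$ be the event $|\xi|+|Z|+\varepsilon|\nabla E(Y)|>n/2$. By Lemma B.3(c),
$$\mathbb P(\mathcal B)\le Ce^{-cn^2/\varepsilon}\le C\varepsilon e^{-cn^2}.$$

Off $\mathcal B$ we have $|\Delta|\le n/2$ and $\langle m(Y)\rangle\ge n/2$. Since $r/w_k(r)$ is increasing, (12) and doubling then give $\langle Y\rangle\ge cR/A$. Also $\mathbb P(\mathcal B)\le C(A/R)^p$ for $0\le p\le2$, because $R\le n^{q/\alpha}$. Therefore
$$\mathbb E\langle Y\rangle^{-p}\le C(A/R)^p\qquad(0\le p\le2).\tag{13}$$

Define the finite positive number
$$s=A\,\mathbb EW_k(X')+\varepsilon\kappa\,\mathbb E\langle Y\rangle^{\alpha-2}.$$
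By (11), both $\mathbb E\nabla^2g_{k+1}(Y)$ and $\mathbb E\nabla^2(g_{k+1}+\varepsilon E)(Y)$ are at most $sI$. The first bound gives $\mathbb E|\xi|^2\le d\varepsilon s$. The second, with Lemma B.1, gives $\mathbb E|Z|^2\le d\varepsilon s$ and
$$\nabla^2f_{k+1}(x)\succeq I/s.\tag{14}$$
Both $\xi$ and $Z$ are centered, and $|\nabla E|+|\nabla E|^2\le C\langle\cdot\rangle^{\alpha-1}$. So (13) yields
$$|\mathbb E\Delta|\le C\varepsilon(A/R)^{1-\alpha},\qquad\mathbb E|\Delta|^2\le C\varepsilon s+C\varepsilon(A/R)^{1-\alpha}.\tag{15}$$

*Step 3: an inequality for $s$.* For every $\Delta\in\mathbb R^d$,
$$W_k(x+\Delta)\le W+\nabla W_k(x)\cdot\Delta+CW|\Delta|^2/n^2+2\cdot\mathbf 1_{|\Delta|>n/2}.$$
For $|\Delta|\le n/2$ this is Taylor's formula. Otherwise it follows from $W_k\le2$ and $|\nabla W_k(x)|\le CW/n$. Take expectations and use (13), (15) and the bound on $\mathbb P(\mathcal B)$. We obtain
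$$s\le AW\Big(1+\eta+\frac{C\varepsilon s}{n^2}\Big),\qquad\eta:=C\varepsilon\Big[\frac{(A/R)^{1-\alpha}}n+\frac{e^{-cn^2}}W+\frac{(A/R)^{2-\alpha}}{AW}\Big].$$
Divide by $sAW(1+\eta)$ and use $1-\eta\le(1+\eta)^{-1}\le1$:
$$\frac1s\ge\frac1{AW}-\frac\eta{AW}-\frac{C\varepsilon}{n^2}.$$
Since $1/W=R/n$ and $R^\alpha\le n^q$,
$$\frac\eta{AW}=C\varepsilon\Big[\frac{2A^{-\alpha}R^\alpha}{n^2}+\frac{R^2e^{-cn^2}}{An^2}\Big]\le C\varepsilon A^{-\alpha}n^{q-2}.$$

*Step 4: closing the induction.* By (14), Step 3 and (P$_q$), there is a constant $C_*$ independent of $A$ such that
$$\nabla^2\Phi_{k+1}(x)\succeq\Big[\frac1{AW}+\varepsilon n^{q-2}\big(a-C_*A^{-\alpha}-C_*n^{-2}\big)\Big]I .$$
Choose $r_1\ge\max(1,r_0)$ with $C_*r_1^{-2}\le a/2$. Then choose $A$ large enough for the base case and such that
$$C_*A^{-\alpha}+A^{-1}\le a/2,\qquad A\ge\Lambda r_1^{q/\alpha-1}.$$
Neither choice depends on $k$ or $\varepsilon$.

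If $n\ge r_1$, the bracket is at least $(1/W+\varepsilon n^{q-2})/A$, which is at least $1/(AW_{k+1}(x))$ by (9). If $n<r_1$, then $AW_{k+1}(x)\ge\Lambda$, and Lemma B.3(b) gives the same conclusion. This proves (10) for $k+1$, and hence for all $k$.

*Step 5: returning to $y$.* Now $A$ is fixed. Let $X\sim\bar K_k(y,\cdot)$ and $m=m(y)$, and split according to whether $|X-m|\le\langle m\rangle/2$. Doubling, Lemma B.3(c) and (9) give
$$\mathbb EW_k(X)\le CW_k(m)+Ce^{-c\langle m\rangle^2}\le CW_k(m).$$
By Lemma B.4 and doubling,
$$W_k(m)\le Cw_k(\langle y\rangle^{\alpha/q})\le C\big(\langle y\rangle^{\alpha/q-1}+(\varepsilon k)^{-1}\langle y\rangle^{2\alpha/q-\alpha}\big).$$
Substituting in (11) finishes the proof. ∎

**Proof of Theorem 4.2.** Put $\tau=\varepsilon k\ge1$ and
$$\mathsf B(y,y')=g_{k+1}(y)-g_{k+1}(y')-\nabla g_{k+1}(y')\cdot(y-y')=\varepsilon D_{\rm KL}\big(\bar K_k(y',\cdot)\,\|\,\bar K_k(y,\cdot)\big).$$

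*Step 1: gluing* (Chiarini et al., 2024). Let $(Y,Y')$ be any coupling of $\nu$ and $\nu_k$. Given $(Y,Y')$, draw $X\sim\bar K_k(Y',\cdot)$. Then $(X,Y)$ is a coupling of $\mu$ and $\nu$. By (8), the chain rule and convexity of relative entropy,
$$\varepsilon D_k\le\varepsilon S_k+\mathbb E\,\mathsf B(Y,Y').\tag{16}$$

*Step 2: choosing the coupling.* Let $\Theta(y)=y$ if $\alpha\ge1$, and $\Theta(y)=\langle y\rangle^{\alpha-1}y$ if $\alpha<1$. We check that (F3) applies to $\Theta_\#\nu$. This is immediate for $\alpha\ge1$.

For $\alpha<1$, the map $\Theta$ is a smooth diffeomorphism of $\mathbb R^d$. Its Jacobian is symmetric, with tangential eigenvalue $\langle y\rangle^{\alpha-1}$ and radial eigenvalue $\langle y\rangle^{\alpha-3}(1+\alpha|y|^2)$. The potential of $\Theta_\#\nu$ at $z=\Theta(y)$ is $V(z)=E(y)+\log\det D\Theta(y)$. The function $y\cdot\nabla\log\det D\Theta$ is bounded, and $|z|\le|y|^\alpha$. Hence
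$$z\cdot\nabla V(z)=\frac{1+|y|^2}{1+\alpha|y|^2}\;y\cdot\nabla(E+\log\det D\Theta)(y)\ge c|z|-C,$$
as required.

By Lemma B.3(a), $\ell=d\nu_k/d\nu\le H$ for a constant $H\ge1$. On $(0,H]$ we have $(\ell-1)^2\le2H(\ell-1-\log\ell)$. Thus $\chi^2(\nu_k\|\nu)\le2HS_k$. Applying (F4) to $\Theta_\#\nu$ and $\Theta_\#\nu_k$ gives a coupling with
$$\mathbb E|\Theta(Y)-\Theta(Y')|^2\le CS_k.\tag{17}$$
If $\alpha\ge1$, then $\beta=1$ and $\mathsf B\le\Lambda|y-y'|^2/2$, so (16) and (17) prove the theorem. Assume from now on that $\alpha<1$.

*Step 3: comparing costs.* Let $M=\max(\langle y\rangle,\langle y'\rangle)$. On the segment from $y$ to $y'$ we have $D\Theta\succeq\alpha M^{\alpha-1}I$. Therefore
$$|y-y'|\le\alpha^{-1}M^{1-\alpha}|\Theta(y)-\Theta(y')|.$$
Parametrize the segment as $y_\theta$, $\theta\in[0,1]$, starting from the endpoint of larger norm. Projecting on the direction of that endpoint gives $\langle y_\theta\rangle\ge M|1-b\theta|$ for some $b\in[0,2]$. Hence
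$$\int_0^1\langle y_\theta\rangle^{-p}d\theta\le C_pM^{-p}\qquad(0\le p<1).$$
Both exponents in Theorem 4.1, namely $1-\alpha/q$ and $\alpha-2\alpha/q$, lie in $[0,1)$. With $N=M^\alpha\ge1$, Taylor's formula gives
$$\mathsf B(y,y')\le C|y-y'|^2\Big(M^{\alpha/q-1}+\frac{M^{2\alpha/q-\alpha}}\tau\Big)\le C|\Theta(y)-\Theta(y')|^2N^{\gamma-1}\Big(1+\frac{N^\gamma}\tau\Big).$$

If $N\le\tau^\beta$, then $N^\gamma\le\tau$ and $N^{\gamma-1}\le\tau^{1-\beta}$. By (17), this region contributes at most $C\tau^{1-\beta}S_k$ to (16).

If $N>\tau^\beta$, use $\mathsf B\le2\Lambda M^2$. Both marginals of the coupling are at most $H\nu$, so by (6) this region contributes at most $Ce^{-c\tau^\beta}$. ∎

**Proof of Theorem 3.2.** Put $\tau=\varepsilon k\ge1$. Choose $r=C_1L^{1/q}$ with $C_1\ge1$ large enough that $\mu(|x|>r)\le e^{-L}/2$. For $|x|\le r$ and $|z|=r$, Lemma B.2(a),(b) and $L\ge\log(3\tau)$ give
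$$\int e^{z\cdot y/\varepsilon}K_k(x,dy)=e^{(f_k(x+z)-f_k(x))/\varepsilon}\le e^{C_2\tau L/\varepsilon}.$$
With $C_3=\varepsilon_0(1+\log4d)$, Markov's inequality yields
$$K_k\big(x,\{y:z\cdot y>(C_2+C_3)\tau L\}\big)\le e^{-C_3\tau L/\varepsilon}\le e^{-L}/(4d).$$
Sum over the $2d$ vectors $z=\pm re_i$ and integrate over $x\sim\mu$. Since $\tau L/r=\tau L^{1-1/q}/C_1$, this proves (5).

Now fix $\varepsilon$ and suppose that $\nu_k\to\nu$ geometrically in total variation. Taking $L=\varepsilon k$ for $\varepsilon k\ge2$ shows that $\nu(|y|>C(\varepsilon k)^{2-1/q})$ decays geometrically in $k$. So $|y|^{q/(2q-1)}$ has an exponential tail under $\nu$. ∎

**Proof of Theorem 3.1.**

*Upper bound.* Let $d_k=\varepsilon D_k$ and $\tau=\varepsilon k$. Let $C_1\ge\varepsilon_0$ and $c_1$ be constants for which Theorem 4.2 holds. Since $\varepsilon S_k\le d_k-d_{k+1}$, for $\tau\ge1$ we have
$$d_{k+1}\le(1-\theta_k)d_k+\theta_kC_1e^{-c_1\tau^\beta},\qquad\theta_k=\varepsilon\tau^{\beta-1}/C_1\le1 .$$
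Put $\lambda=\min(c_1,1/(2C_1))$. Since $d_k\le d_1\le C$, there is a constant $C_2\ge2C_1$ with $d_k\le C_2e^{-\lambda(\varepsilon k)^\beta}$ for all $k\le\lceil1/\varepsilon\rceil$. If this bound holds at some $k\ge1/\varepsilon$, then
$$d_{k+1}\le C_2(1-\theta_k/2)e^{-\lambda\tau^\beta}\le C_2e^{-\lambda(\tau^\beta+\varepsilon\tau^{\beta-1})}\le C_2e^{-\lambda(\tau+\varepsilon)^\beta}.$$
So it holds for all $k$. By Lemma B.2(c), $(k/2)S_k\le D_{\lceil k/2\rceil}$. Hence $S_k\le2d_{\lceil k/2\rceil}$ when $\varepsilon k\ge1$, and (3) follows.

*Lower bound.* Let $\gamma>0$ and $\tau=\varepsilon k\ge1$. Take $L=b\,\tau^{1/\gamma}$, with $b$ large enough that $L\ge\log(3\tau)$ for all $\tau\ge1$. Let $T=C\tau L^{1-1/q}$ be the radius in (5). Since $\alpha(1-1/q)=1-\alpha\gamma$,
$$T^\alpha=C\,b^{1-\alpha\gamma}\tau^{1/\gamma}=C\,b^{-\alpha\gamma}L .$$
For a large constant $b$, (6) gives $\nu(|y|>T)\ge2e^{-L}$. By (5), $\nu_k(|y|>T)\le e^{-L}$. Pinsker's inequality then gives $S_k\ge2e^{-2L}$. By Lemma B.2(c),
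$$\varepsilon D_k\ge\varepsilon\sum_{j=k}^{2k-1}S_j\ge S_{2k}.$$
These two bounds prove (4).

*Threshold and stage count.* If $\gamma\le1$, then (3) is geometric. If $\gamma>1$, then (4) rules out geometric decay of both errors.

For $\gamma\ge1$ we have $\beta=1/\gamma$, and inverting (3) and (4) gives the stage count among indices $k\ge1/\varepsilon$. Smaller indices do not reach a sufficiently small $\delta$, because for them $S_k\ge S_{\lceil1/\varepsilon\rceil}\ge c$. ∎
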